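\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}

\title{Hydrodynamic limits and power-law tails\\ for real roots of randomized derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized derivative of a polynomial is obtained by giving random weights to the terms of the Leibniz formula. Galligo and Najnudel proved that Dirichlet weights with a fixed parameter do not change the hydrodynamic limit of bounded real roots. We find all the hydrodynamic limits of such roots which can be produced by exchangeable weights, drawn independently at each step. They are in bijection with time-dependent probability measures on Kingman's simplex, and they include both the free convolution flow and the one-dimensional inelastic Maxwell equation.

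We then assume that the law of the weights depends only on the current degree, and has a limit other than the mere deletion of a root. If the standardized roots of the initial polynomial, of degree $n$, have bounded moments of order $5/2$, we prove that the standardized roots in degree $d$, for $1\ll d\ll n$, approach a law which depends only on this limit. This law is semicircular only for a random choice between ordinary derivation and deletion. We give a necessary and sufficient condition for it to have a power-law tail, and we compute the exponent. The condition holds for normalized i.i.d.\ weights attracted to a stable law of index less than one.
\end{abstract}

\section{Introduction}

Let $P$ be a monic polynomial with real roots $\lambda_1,\dots,\lambda_N$, and let $\rho$ be a random probability vector. The corresponding randomized derivative of $P$ is
$$\sum_{j=1}^N \rho_j\,\frac{P(z)}{z-\lambda_j},$$
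which is $P'/N$ if all the weights are equal. Galligo and Najnudel \cite{GN} start from a polynomial of degree $n$ and iterate this operation $\lfloor n\tau\rfloor$ times, with independent Dirichlet weights of parameter $\beta/2$. They show that the limiting distribution of the roots is the same for all $\beta\in(0,\infty]$.

Their proof uses little more than the mean of the weights and a concentration estimate. Every exchangeable vector has the same mean, and so gives an unbiased estimator of $P'/N$, but concentration can fail. This leads to the question studied here: \emph{which macroscopic dynamics can be obtained by randomizing the derivative, and what do the roots look like after a long time?}

\subsection{Earlier results on derivatives and randomized derivatives}

For ordinary derivatives, the limiting dynamics of real roots was predicted by Steinerberger \cite{St}. It is given by rescaled free convolution powers, see \cite{HK,AGP}. When almost all the roots have been removed, the initial distribution is forgotten and the semicircle law appears. This was shown, by way of Hermite polynomials, by Hoskins and Steinerberger \cite{HS}, and extended by Campbell, O'Rourke and Renfrew \cite{COR}.

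Dirichlet weights give the $\beta$-corners process with a fixed top row. For fixed $\beta$, its lowest rows are described in \cite{AN,Cu}. The closest result to our first theorem is due to Benaych-Georges, Cuenca and Gorin \cite[Section 4.5]{BCG}. Using Dunkl operators, they find a one-parameter deformation of the free convolution flow when $\beta$ is of order $1/n$. Their method is specific to Dirichlet weights. More general i.i.d.\ weights are mentioned in \cite[Remark 2]{GNV}, in a work on complex roots and $o(n/\log n)$ iterations, where no macroscopic motion occurs.

\subsection{Inelastic Maxwell models}

In the one-dimensional inelastic Maxwell model \cite{BK}, a particle of velocity $x$ meets an independent particle of velocity $y$ and leaves with velocity $ax+(1-a)y$. The gas cools down, and the rescaled velocities approach the density $2/(\pi(1+x^2)^2)$ found in \cite{BMP}. For models of this kind, Ernst and Brito \cite{EB} predicted convergence to a self-similar profile with a power-law tail, whose exponent solves a transcendental equation. Proofs were given in \cite{BC,PT}, among other works. They use the Fourier transform, and depend on the linearity of the collision rule.

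\subsection{A common framework}

We show that these two dynamics belong to one family. Theorem \ref{th1} says that the hydrodynamic limit is determined by the limiting law of the largest weights, and that it determines this law. If all the weights are small, we get free convolution. If two weights carry all the mass, we get the inelastic Maxwell equation. Theorem \ref{th2} is a central limit theorem for each nontrivial time-homogeneous member of the family, valid for the polynomials themselves. Theorem \ref{th3} describes the laws which replace the semicircle. They pass from compact support to a power-law tail at an explicit threshold, although the roots never leave their initial interval.

The general plan (a contracting distance, then a moment inequality) comes from kinetic theory \cite{GTW,Po,BC,PT}, and the treatment of the tail is close in spirit to \cite{Go}. However, the new roots are in general nonlinear functions of the old ones, so the Fourier transform does not factorize. We replace it by the logarithmic potential in the upper half-plane, on which a rank-one perturbation acts by composition. The two main estimates are Propositions \ref{contraction} and \ref{povzner}.

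The theorems are stated in Section \ref{setting}, and proven in Sections \ref{proof1}, \ref{proof2} and \ref{proof3}.

\subsection*{Notation}

For a probability measure $\mu$ on $\R$, we write $\mu(f)=\int f\,d\mu$ and
$$U_\mu(z)=\int\log(z-x)\,d\mu(x),\qquad G_\mu(z)=\int\frac{d\mu(x)}{z-x},\qquad M_q(\mu)=\int|x|^q\,d\mu(x).$$
The logarithm is principal, and $q$ can be complex with $\re q>0$, in which case $0^q=0$. If $0<\Var\mu<\infty$, then $\widehat\mu$ is the standardization of $\mu$, with mean $0$ and variance $1$. The quadratic Wasserstein distance is denoted by $W_2$. Subscripts in $\mathcal O$ indicate the parameters on which the implicit constant can depend.

\section{The general setting}\label{setting}

For $N\ge2$, $\lambda\in\R^N$ and a probability vector $\rho$, let $\partial_\rho\lambda=(\lambda'_1,\dots,\lambda'_{N-1})$ be defined by
\begin{equation}\label{step}
\prod_{i=1}^{N-1}(z-\lambda'_i)=\sum_{j=1}^N\rho_j\prod_{k\ne j}(z-\lambda_k).
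\end{equation}
The following facts are classical, see for example \cite{Ma}. They show that the $\lambda'_i$ are real, and we list them in nondecreasing order.

\begin{proposition}\label{matrix}
Let $H\subset\R^N$ be the hyperplane orthogonal to $u=(\sqrt{\rho_j})_{j\le N}$, and let $v_j$ be the projection on $H$ of the $j$-th basis vector, so that $|v_j|^2=1-\rho_j$. Then $\partial_\rho\lambda$ is the spectrum of $\sum_j\lambda_jv_jv_j^T$ acting on $H$. It lies in $[\min\lambda_j,\max\lambda_j]$. For $f$ convex and $\tilde\lambda\in\R^N$,
\begin{equation}\label{convex}
\sum_i f(\lambda'_i)\le\sum_j(1-\rho_j)f(\lambda_j),\qquad
|\partial_\rho\lambda-\partial_\rho\tilde\lambda|^2\le\sum_j(1-\rho_j)(\lambda_j-\tilde\lambda_j)^2.
\end{equation}
\end{proposition}

\begin{proof}
The operator is the compression of $\Lambda=\operatorname{Diag}(\lambda)$ to $H$. By Cramer's rule, its characteristic polynomial is $\det(z-\Lambda)\langle u,(z-\Lambda)^{-1}u\rangle$, which is \eqref{step}. If $(e_i)$ is an orthonormal basis of eigenvectors, then $\lambda'_i=\sum_j\langle e_i,v_j\rangle^2\lambda_j$. These coefficients have sum $1$ over $j$ and sum $1-\rho_j$ over $i$. This locates the roots and, by Jensen's inequality, gives the first bound. The second follows from the Hoffman--Wielandt inequality and from the first bound, applied to $\lambda-\tilde\lambda$ and $f(x)=x^2$.
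\end{proof}

For each $n$, we fix a deterministic vector $\lambda^{(n,0)}\in\R^n$; random initial roots which are independent of the weights can be treated by conditioning. For $1\le m\le n-1$, let $\rho^{(n,m)}$ be an \emph{exchangeable} random probability vector of length $n+1-m$. For given $n$, these vectors are assumed to be independent. We set
$$\lambda^{(n,m)}=\partial_{\rho^{(n,m)}}\lambda^{(n,m-1)},\qquad \mu_{n,m}=\frac1{n-m}\sum_{j=1}^{n-m}\delta_{\lambda_j^{(n,m)}}.$$

Kingman's simplex is the set
$$\nabla=\Big\{p=(p_i)_{i\ge1}:\ p_1\ge p_2\ge\dots\ge0,\ \sum_{i\ge1}p_i\le1\Big\},$$
which is compact for the product topology. We write $p_0=1-\sum_{i\ge1}p_i$. This number represents the total mass of the infinitesimal weights. Let $\Xi_{n,m}$ be the law on $\nabla$ of the nonincreasing rearrangement of $\rho^{(n,m)}$, completed by zeros. Our assumption on the weights is that, weakly on $[0,1]\times\nabla$,
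\begin{equation}\label{K}
\frac1n\sum_{m=1}^{n-1}\delta_{m/n}\otimes\Xi_{n,m}\ \longrightarrow\ dt\,\Xi_t(dp),
\end{equation}
for a measurable family $(\Xi_t)$ of probability measures. By compactness, this always holds along a subsequence. Moreover, every family occurs. It is enough to draw $p$ with law $n\int_{(m-1)/n}^{m/n}\Xi_t\,dt$, and to permute uniformly the $N=n+1-m$ numbers $p_j+(1-p_1-\dots-p_N)/N$, $1\le j\le N$.

Let $\mu$ be a probability measure on $[-A,A]$. Let $p$ have law $\Xi$, and let $(X_i)$ be i.i.d.\ with law $\mu$, independent of $p$. We define
$$\mu^p=p_0\,\mu+\sum_{i\ge1}p_i\,\delta_{X_i},\qquad \mathcal H_\Xi[\mu](z)=\E\log G_{\mu^p}(z).$$
The function $\mathcal H_\Xi[\mu]$ is holomorphic on $\mathbb C\setminus(-\infty,A]$, and locally bounded there uniformly in $\mu$ and $\Xi$.

\begin{theorem}\label{th1}
(a) Assume \eqref{K}. Assume that all the initial roots are in $[-A,A]$ and that $\mu_{n,0}\to\mu$. There is a unique continuous family $(\mu_{[\tau]})_{0\le\tau<1}$ of probability measures on $[-A,A]$ such that
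\begin{equation}\label{hydro}
(1-\tau)\,U_{\mu_{[\tau]}}(z)=U_\mu(z)+\int_0^\tau\mathcal H_{\Xi_t}[\mu_{[t]}](z)\,dt,\qquad z>A.
\end{equation}
Almost surely, $\mu_{n,m}\to\mu_{[\tau]}$ whenever $m/n\to\tau\in[0,1)$.

(b) If two families $(\Xi_t)$ and $(\Xi'_t)$ give the same solution for every compactly supported $\mu$, then $\Xi_t=\Xi'_t$ for almost every $t$.

(c) Condition \eqref{K} is necessary: it holds for some family if, for all initial data as in (a) and all $\tau\in(0,1)$, the measures $\mu_{n,\lfloor n\tau\rfloor}$ converge in probability.
\end{theorem}

The weights of \cite{GN} give $p=(0,0,\dots)$ and $\mathcal H_\Xi[\mu]=\log G_\mu$. In the regime $\beta n/2\to\theta$ of \cite{BCG}, $\Xi_t$ is the Poisson--Dirichlet law of parameter $\theta(1-t)$.

We say that the weights are \emph{homogeneous with limit $\Xi$} if the law of $\rho^{(n,m)}$ depends only on its length $N$, and if the corresponding laws $\Xi_N$ on $\nabla$ converge to $\Xi$. Then \eqref{K} holds with $\Xi_t=\Xi$. For $p$ of law $\Xi$, we define
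\begin{equation}\label{constants}
b=\E p_0,\qquad c=\frac12\Big(1-\E\sum_{i\ge1}p_i^2\Big),\qquad
\phi(q)=bq-1+\E\sum_{i\ge1}\big(1-(1-p_i)^q\big).
\end{equation}
We have $c=0$ only if $p_1=1$ almost surely. This corresponds to deleting a uniformly chosen root, which does not move the limiting measure.

\begin{theorem}\label{th2}
Assume that the weights are homogeneous with limit $\Xi$, and that $c>0$. There is a symmetric probability measure $\nu_\Xi$ of variance $1$, depending only on $\Xi$, with the following properties.

(a) If $\mu$ is compactly supported and is not a Dirac mass, then $\widehat{\mu}_{[\tau]}\to\nu_\Xi$ when $\tau\to1$.

(b) Assume that $\Var\mu_{n,0}>0$ and $\sup_nM_{5/2}(\widehat\mu_{n,0})<\infty$. If $d=d(n)\to\infty$ and $d/n\to0$, then, in probability,
$$\widehat\mu_{n,n-d}\longrightarrow\nu_\Xi,\qquad \frac{\Var\mu_{n,n-d}}{\Var\mu_{n,0}}=(d/n)^{2c+o(1)}.$$
\end{theorem}

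\begin{theorem}\label{th3}
Let $\Xi$ be such that $c>0$.

(a) If $b<c$, the equation $\phi(\kappa)=c\kappa$ has a unique solution $\kappa>2$. We have $\kappa\ge3$, and for some $C\in(0,\infty)$,
$$\nu_\Xi(|x|>r)\sim C\,r^{-\kappa},\qquad r\to\infty.$$

(b) If $b\ge c$, all the moments of $\nu_\Xi$ are finite. If $b>c$, its support is compact.

(c) The measure $\nu_\Xi$ is the semicircle law if and only if $p_1\in\{0,1\}$ almost surely. We are in case (a) with $\kappa=3$ if and only if $p_1+p_2=1$ almost surely, and then $\nu_\Xi$ has density $2/(\pi(1+x^2)^2)$.
\end{theorem}

We do not determine whether the support is compact in the critical case $b=c$. Dirichlet weights are normalized Gamma variables, so the most direct generalization of the model of \cite{GN} is the following.

\begin{corollary}\label{iid}
Let $\rho_j=w_j/(w_1+\dots+w_N)$, where the $w_j$ are positive and i.i.d., with a fixed law. If $\E w_1<\infty$, the hydrodynamic limit is that of ordinary derivation, and $\nu_\Xi$ is the semicircle law. If $\mathbb P(w_1>x)$ is regularly varying with index $-\alpha$, $0<\alpha<1$, then \eqref{hydro} becomes
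$$\partial_\tau\big[(1-\tau)U_{\mu_{[\tau]}}(z)\big]=\frac1\alpha\log\int(z-x)^{-\alpha}\,d\mu_{[\tau]}(x).$$
In this case $c=\alpha/2$, and $\nu_\Xi$ has a power-law tail whose exponent $\kappa>3$ solves
$$\frac{\Gamma(\kappa+\alpha)}{\Gamma(\kappa)\,\Gamma(1+\alpha)}=1+\frac{\alpha\kappa}2.$$
\end{corollary}

\begin{proof}
In the first case, $\max_j\rho_j\to0$ in probability. In the second, the ranked weights converge in law to $p_i=J_i/\sum_kJ_k$, where $J_1>J_2>\dots$ are the points of a Poisson process of intensity $x^{-1-\alpha}dx$, see \cite{LWZ}. Hence $b=0$. For $z>A$, the point process $(J_i/(z-X_i))$ has the same law as $(aJ_i)$, where $a^\alpha=\int(z-x)^{-\alpha}d\mu(x)$. Since $\log\sum_kJ_k$ is integrable, $\mathcal H_\Xi[\mu](z)=\log a$. A size-biased pick from $p$ has law Beta$(1-\alpha,\alpha)$, see \cite{Pi}, and so
$$\phi(q)+1=\int_0^1\frac{1-(1-x)^q}{x}\,\frac{x^{-\alpha}(1-x)^{\alpha-1}}{\Gamma(1-\alpha)\Gamma(\alpha)}\,dx=\frac{\Gamma(q+\alpha)}{\Gamma(q)\Gamma(1+\alpha)}.$$
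Finally, $2c=\phi(2)=\alpha$, and the three theorems apply.
\end{proof}

For example, $10<\kappa<11$ if $\alpha=1/2$. To see the transition in Theorem \ref{th3}, replace these heavy-tailed weights by $a\rho_j+(1-a)/N$, with $0\le a\le1$. Then $b=1-a$ and $2c=1-a^2(1-\alpha)$. The limit law has compact support if $a<1/(1+\sqrt\alpha)$, and a power-law tail if $a>1/(1+\sqrt\alpha)$.

\section{Proof of Theorem \ref{th1}}\label{proof1}

For $p\in\nabla$, give the integers $1,\dots,r$ independent labels with law $(p_i)_{i\ge0}$. Put two integers in the same block if they have the same nonzero label. Let $\Pi_\sigma(p)$ be the probability of obtaining the partition $\sigma$, and let $\Pi_\sigma(\Xi)=\int\Pi_\sigma\,d\Xi$. We use two results of Kingman \cite{Ki}: the functions $\Pi_\sigma$ are continuous on $\nabla$, and the numbers $\Pi_\sigma(\Xi)$, for all $r$ and $\sigma$, determine $\Xi$. Expanding the product, we get, for bounded functions $f_1,\dots,f_r$,
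\begin{equation}\label{paintbox}
\E\prod_{a=1}^r\mu^p(f_a)=\sum_\sigma\Pi_\sigma(\Xi)\prod_{B\in\sigma}\mu\Big(\prod_{a\in B}f_a\Big).
\end{equation}

For a compactly supported probability measure $\eta$, define $t_k(\eta)$ by the expansion at infinity
$$\log\big(zG_\eta(z)\big)=\log\Big(1+\sum_{j\ge1}\eta(x^j)z^{-j}\Big)=\sum_{k\ge1}\frac{t_k(\eta)}{k}z^{-k}.$$
This is the Markov--Krein correspondence \cite{Ke}. For instance, $t_1(\eta)=\eta(x)$ and $t_2(\eta)=2\eta(x^2)-\eta(x)^2$. Dividing \eqref{step} by $\prod_j(z-\lambda_j)$ and taking logarithms gives
\begin{equation}\label{powersums}
\sum_j\lambda_j^k-\sum_i(\lambda_i')^k=t_k(\eta),\qquad\eta=\sum_j\rho_j\delta_{\lambda_j}.
\end{equation}
Let $T_k(\Xi,\mu)=\E\,t_k(\mu^p)$. By \eqref{paintbox}, this is a polynomial in $\mu(x),\dots,\mu(x^k)$, homogeneous of degree $k$ if $\mu(x^j)$ is given degree $j$. Its coefficients are integrals of continuous functions with respect to $\Xi$. By expansion at infinity and analytic continuation, \eqref{hydro} is equivalent to
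\begin{equation}\label{moments}
(1-\tau)\,\mu_{[\tau]}(x^k)=\mu(x^k)-\int_0^\tau T_k(\Xi_t,\mu_{[t]})\,dt,\qquad k\ge1.
\end{equation}
Once the lower moments are known, the $k$-th equation is linear in the $k$-th moment. This proves uniqueness.

\begin{lemma}\label{onestep}
Let $\lambda\in[-A,A]^N$ have empirical measure $\mu$. Let $\rho$ be exchangeable, and let $\Xi$ be the law of its rearrangement. Then, for $\eta$ as in \eqref{powersums},
$$\E\,t_k(\eta)=T_k(\Xi,\mu)+\mathcal O_{k,A}(1/N).$$
\end{lemma}

\begin{proof}
We have $\E\prod_{a\le r}\eta(x^{k_a})=\E\prod_{a\le r}\lambda_{I_a}^{k_a}$, where, given $\rho$, the indices $I_a$ are independent with law $\rho$. Their coincidences define a partition with law $(\Pi_\sigma(\Xi))_\sigma$. Given this partition, exchangeability shows that the indices attached to the blocks form a uniform sample without replacement. Such a sample is at total variation distance at most $r^2/N$ from a sample with replacement, which gives the right-hand side of \eqref{paintbox}.
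\end{proof}

Let us prove (a). The increments \eqref{powersums} are $\mathcal O_{k,A}(1)$. We apply Lemma \ref{onestep}, Azuma's inequality and the Borel--Cantelli lemma. Almost surely, for all $k$ and all $\tau_0<1$, we get
$$\Big(1-\frac mn\Big)\mu_{n,m}(x^k)=\mu_{n,0}(x^k)-\frac1n\sum_{l=1}^mT_k(\Xi_{n,l},\mu_{n,l-1})+o(1),$$
uniformly in $m\le n\tau_0$. In this range, the $k$-th moment changes by $\mathcal O_{k,A,\tau_0}(1/n)$ at each step. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which each moment of $\mu_{n,\lfloor n\tau\rfloor}$ converges, locally uniformly in $\tau\in[0,1)$. The limits are the moments of a continuous family of probability measures on $[-A,A]$. By \eqref{K}, this family satisfies \eqref{moments}. Together with uniqueness, this proves (a). The same proof works if $n$ is restricted to a subsequence.

For (b), fix $k$. The first $k$ equations \eqref{moments} define, at each time, a homeomorphism of $\R^k$. The vectors $(\mu(x^j))_{j\le k}$, for compactly supported $\mu$, fill a set with nonempty interior. We differentiate \eqref{moments} for a countable dense set of such vectors. For almost every $t$, the polynomials $T_k(\Xi_t,\cdot)$ and $T_k(\Xi'_t,\cdot)$ then agree on a dense subset of an open set, so they are equal. Hence $\mathcal H_{\Xi_t}=\mathcal H_{\Xi'_t}$ for almost every $t$.

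It remains to check that $\mathcal H_\Xi$ determines $\Xi$. Let $Y$ be a bounded variable with law $\eta$. For small $\varepsilon$, let $\mu$ be the law of $1-(1+\varepsilon Y)^{-1}$. Then
$$\mathcal H_\Xi[\mu](1)=\E\log\big(1+\varepsilon\,\eta^p(x)\big).$$
Expanding in $\varepsilon$, we recover all the moments of $\eta^p(x)$. We conclude as in \cite[Corollary 9]{Pi}. These moments are the polynomials $\sum_\sigma\Pi_\sigma(\Xi)\prod_{B\in\sigma}\eta(x^{|B|})$, and $\Pi_\sigma$ depends only on the block sizes. We thus recover every $\Pi_\sigma(\Xi)$, and then $\Xi$.

Under the assumption of (c), any two limit points of the left-hand side of \eqref{K} give the same solutions, by (a). They are equal by (b). \qed

\section{Proof of Theorem \ref{th2}}\label{proof2}

From now on, the weights are homogeneous with limit $\Xi$, and $c>0$. We write $F_s\mu=\mu_{[1-e^{-s}]}$. For $\mu_s=F_s\mu$, the equations become
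\begin{equation}\label{flow}
\frac{d}{ds}\mu_s(x^k)=\mu_s(x^k)-T_k(\Xi,\mu_s),\qquad
\partial_sU_{\mu_s}=U_{\mu_s}+\mathcal H_\Xi[\mu_s].
\end{equation}
The second equation extends to $\mathbb C\setminus(-\infty,A]$, where its right-hand side is continuous in $(s,z)$ by Vitali's theorem. The maps $F_s$ form a semigroup and are continuous on probability measures on $[-A,A]$. They commute with affine changes of variable, since the chain does.

The formulas for $t_1$ and $t_2$ show that $F_s$ preserves the mean and multiplies the variance by $e^{-2cs}$. Let $\mathcal S$ be the set of compactly supported probability measures with mean $0$ and variance $1$. For $\mu\in\mathcal S$, let $S_s\mu\in\mathcal S$ be the dilation of $F_s\mu$ by $e^{cs}$.

We can write
$$\phi(q)=q-1-\E\sum_{i\ge1}\big((1-p_i)^q-1+qp_i\big).$$
The terms are $\mathcal O_q(p_i^2)$, and $p_i\le1/i$. Hence the sum is continuous on $\nabla$, the function $\phi$ is holomorphic for $\re q>0$, and the function $\phi_N$ attached to $\Xi_N$ tends to $\phi$. For the weights of length $N$,
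\begin{equation}\label{phiN}
\E\sum_{j=1}^N(1-\rho_j)^q=N-1-\phi_N(q).
\end{equation}

Let $\gamma(q)=\phi(q)-cq$. Then $\gamma(2)=0$, and
\begin{equation}\label{gamma3}
2\gamma(3)=\E\Big[1-3\sum_{i\ge1}p_i^2+2\sum_{i\ge1}p_i^3\Big]=\Pi_{\{1\}\{2\}\{3\}}(\Xi)\ge0.
\end{equation}
If $p_1\in\{0,1\}$ almost surely, then $b=2c$ and $\gamma(q)=c(q-2)$. Otherwise, $\gamma$ is strictly concave on $(0,\infty)$. In both cases, $\gamma>0$ on $(2,3)$, and $\gamma(q)/q\to b-c$ at infinity by dominated convergence. If $b<c$, it follows that $\gamma$ has a unique zero $\kappa>2$, with $\kappa\ge3$ and $\gamma'(\kappa)<0$. If $b\ge c$, then $\gamma$ is nondecreasing, and we set $\kappa=\infty$. In all cases,
$$\gamma(q)>0\quad\text{for }2<q<\kappa.$$

To study $F_s$, we use a version of the chain where the roots are resampled at each step. Let $X=(X_1,\dots,X_N)$ be i.i.d.\ with compactly supported law $\mu$, and let $\rho$ be an independent weight vector of length $N$. Let $\Theta_N\mu$ be the expected empirical measure of $\partial_\rho X$. By \eqref{powersums},
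$$(\Theta_N\mu)(x^k)=\mu(x^k)+\frac{\mu(x^k)-T_k(\Xi_N,\mu)}{N-1}.$$
This is an Euler scheme for \eqref{flow}, with converging coefficients and with supports in a fixed interval. Therefore
\begin{equation}\label{euler}
\Theta_N^{\lfloor(N-1)s\rfloor}\mu\longrightarrow F_s\mu,\qquad N\to\infty.
\end{equation}

\subsection{A contracting distance}

For real $q>0$, let
$$D_q(\mu,\tilde\mu)=\sup_{\im z>0}\,(\im z)^q\,|U_\mu(z)-U_{\tilde\mu}(z)|.$$
Dilating both measures by $a>0$ multiplies $D_q$ by $a^q$. For $y=\im z$ and $2\le q\le3$, Taylor's formula in the real variable $x$ gives
$$\Big|\log(z-x)-\log z+\frac xz+\frac{x^2}{2z^2}\Big|\le\min\Big(\frac{x^2}{y^2},\frac{|x|^3}{y^3}\Big)\le\frac{|x|^q}{y^q}.$$
Hence, for these $q$ and for $\mu,\tilde\mu\in\mathcal S$,
\begin{equation}\label{finite}
D_q(\mu,\tilde\mu)\le M_q(\mu)+M_q(\tilde\mu).
\end{equation}

\begin{proposition}\label{contraction}
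For $\mu,\tilde\mu\in\mathcal S$, $q>0$ and $s\ge0$, we have $D_q(S_s\mu,S_s\tilde\mu)\le e^{-s\gamma(q)}D_q(\mu,\tilde\mu)$.
\end{proposition}

\begin{proof}
Fix $z$ with $y=\im z>0$, and let $L(\lambda)=\sum_i\log(z-\lambda'_i)$. Then $\E L(X)=(N-1)U_{\Theta_N\mu}(z)$. Following Lindeberg's method, we change the laws of the $X_j$ from $\mu$ to $\tilde\mu$ one at a time.

Fix $\rho$ and all the coordinates except $x=\lambda_j$. The operator in Proposition \ref{matrix} has the form $B+xv_jv_j^T$, with $B$ symmetric. If $v_j=0$, it does not depend on $x$. Otherwise, let $g=\langle v_j,(z-B)^{-1}v_j\rangle$ and $\omega=1/g$. Then
$$\det(z-B-xv_jv_j^T)=g\det(z-B)\,(\omega-x),$$
and, by the Cauchy--Schwarz inequality,
$$\im\omega=\frac{y\,|(z-B)^{-1}v_j|^2}{|g|^2}\ge\frac y{|v_j|^2}=\frac{y}{1-\rho_j}.$$
The function $L(\lambda)-\log(\omega-x)$ is continuous in $x\in\R$ and has a constant exponential, so it is constant. Changing the law of $x$ thus changes the conditional expectation of $L$ by $U_{\tilde\mu}(\omega)-U_\mu(\omega)$. The modulus of this difference is at most $(1-\rho_j)^qy^{-q}D_q(\mu,\tilde\mu)$. Summing over $j$ and using \eqref{phiN}, we obtain
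$$D_q(\Theta_N\mu,\Theta_N\tilde\mu)\le\Big(1-\frac{\phi_N(q)}{N-1}\Big)D_q(\mu,\tilde\mu),$$
for all compactly supported $\mu$ and $\tilde\mu$. We iterate this bound, apply \eqref{euler} for each $z$, and dilate by $e^{cs}$.
\end{proof}

\subsection{A moment inequality}

If only $\lambda_j$ is nonzero, then the only possibly nonzero entry of $\partial_\rho\lambda$ is $(1-\rho_j)\lambda_j$. The next estimate controls the interaction between several nonzero roots, uniformly in the degree. It plays the role of Povzner's inequality \cite{Po}.

\begin{proposition}\label{povzner}
For $\re q>9/4$, there is a constant $C_q$, locally bounded in $q$, such that for all $N$, $\lambda$ and $\rho$,
$$\Big|\sum_i|\lambda'_i|^q-\sum_j(1-\rho_j)^q|\lambda_j|^q\Big|\le C_q\sum_{i\ne j}\rho_i\rho_j\,|\lambda_i|^{1/4}|\lambda_j|^{\re q-1/4}.$$
\end{proposition}

\begin{proof}
Relabel the pairs $(\lambda_j,\rho_j)$ so that $|\lambda_1|\le\dots\le|\lambda_N|$. Let $\chi_j$ be the counting measure of $\partial_\rho(\lambda_1,\dots,\lambda_j,0,\dots,0)$, and let
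$$\sigma_j=\chi_j-\chi_{j-1}-\delta_{(1-\rho_j)\lambda_j}.$$
The difference to be estimated is $\sum_j\sigma_j(|x|^q)$. The terms with $\lambda_j=0$ vanish. By homogeneity, it is enough to prove that, if $|\lambda_j|=1$,
\begin{equation}\label{goal}
|\sigma_j(|x|^q)|\le C_q\,\varepsilon,\qquad\text{where }\ \varepsilon=\rho_j\sum_{i<j}\rho_i|\lambda_i|^{1/4}.
\end{equation}
In this case, $\sigma_j$ is supported in $[-1,1]$. Let $Y_i=\lambda_i/(z-\lambda_i)$, $W=\sum_{i<j}\rho_iY_i$ and $Y=\rho_jY_j$. Equation \eqref{step} can be written as
$$\prod_i(1-\lambda'_i/z)=\Big(1+\sum_i\rho_iY_i\Big)\prod_i(1-\lambda_i/z),$$
and we also have $1-(1-\rho_j)\lambda_j/z=(1+Y)(1-\lambda_j/z)$. Hence
$$h(z):=\int\log|1-x/z|\,d\sigma_j(x)=\log\Big|\frac{1+W+Y}{(1+W)(1+Y)}\Big|.$$
Observe that the numerator and the denominator differ by $WY$.

If $z=\mathrm iy$ with $y>0$, then for $i\le j$ we have $0\le-\re Y_i\le1/(1+y^2)$ and $|Y_i|\le\min(1,|\lambda_i|/y)$. The numerator and the denominator therefore have modulus at least $1+\re W+\re Y\ge y^2/(1+y^2)$. This gives
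\begin{equation}\label{axis}
|h(\mathrm iy)|\le(1+y^{-2})|WY|\le\varepsilon\,(1+y^{-2})\,y^{-1/4}.
\end{equation}
If $|z|=3$, then $|Y_i|\le|\lambda_i|/2$. Both moduli are at least $1/2$, and so $|h(z)|\le\varepsilon/2$. The Fourier coefficients of $h$ on this circle give
\begin{equation}\label{circle}
|\sigma_j(x^k)|\le\varepsilon\,k\,3^k,\qquad k\ge1.
\end{equation}

Now, for $|x|\le1$ and $\re q>0$,
$$|x|^q=\frac{q\sin(\pi q/2)}\pi\Big[\int_0^4\log\Big(1+\frac{x^2}{y^2}\Big)y^{q-1}dy+\sum_{k\ge1}\frac{(-1)^{k-1}4^{q-2k}}{k(2k-q)}\,x^{2k}\Big].$$
Indeed, for $0<\re q<2$, the series is the integral from $4$ to $\infty$, and the formula is the classical Mellin transform of $\log(1+y^{-2})$. It extends by analytic continuation, the poles being canceled by the sine. We integrate it with respect to $\sigma_j$. The logarithm becomes $2h(\mathrm iy)$, so the integral is $\mathcal O_q(\varepsilon)$ by \eqref{axis}, since $\re q>9/4$. The contribution of the series is $\mathcal O_q(\varepsilon)$ by \eqref{circle}. Both bounds are locally uniform in $q$, which proves \eqref{goal}.
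\end{proof}

\begin{corollary}\label{remainder}
For $\mu\in\mathcal S$, $0\le s\le1$ and $\re q>9/4$, let
$$R_s(q,\mu)=M_q(S_s\mu)-e^{-s\gamma(q)}M_q(\mu).$$
Then $|R_s(q,\mu)|\le C'_q\,M_{\re q-1/4}(\mu)$, where $C'_q$ is locally bounded in $q$ and independent of $\mu$ and $s$. If $\mu$ is symmetric and $q$ is real, then $R_s(q,\mu)\ge0$. Moreover, for every $\mu\in\mathcal S$,
\begin{equation}\label{bounded}
\sup_{u\ge0}M_q(S_u\mu)<\infty\qquad\text{for }0<q<\kappa.
\end{equation}
\end{corollary}

\begin{proof}
Let $\eta_l=\Theta_N^l\mu$. By Proposition \ref{povzner} and \eqref{phiN},
$$M_q(\eta_{l+1})=\Big(1-\frac{\phi_N(q)}{N-1}\Big)M_q(\eta_l)+\frac{r_l}{N-1},\qquad|r_l|\le C_q\,M_{1/4}(\eta_l)\,M_{\re q-1/4}(\eta_l).$$
By \eqref{convex}, $M_a(\eta_l)$ is nonincreasing in $l$ for $a\ge1$. In particular, $M_{1/4}(\eta_l)\le M_2(\eta_l)^{1/8}\le1$, and $|r_l|\le C_qM_{\re q-1/4}(\mu)$. The bound on $R_s$ follows by iteration, from \eqref{euler}, after multiplication by $e^{cqs}$.

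For real $q\ge2$, the Schatten norms satisfy the Clarkson--McCarthy inequality \cite{Mc}
$$\|B+B'\|_q^q+\|B-B'\|_q^q\ge2\|B\|_q^q+2\|B'\|_q^q.$$
If the $X_j$ are independent and symmetric, induction gives, for fixed $\rho$,
$$\E\Big\|\sum_jX_jv_jv_j^T\Big\|_q^q\ge\sum_j(1-\rho_j)^q\,\E|X_j|^q.$$
Since $\Theta_N$ preserves symmetry, all the $r_l$ are nonnegative for symmetric $\mu$, and so is $R_s(q,\mu)$.

For \eqref{bounded}, we can assume that $q>9/4$. By Jensen's inequality,
$$M_q(S_s\mu)\le e^{-s\gamma(q)}M_q(\mu)+C'_q\,M_q(\mu)^{1-1/(4q)}.$$
Since $\gamma(q)>0$, iterating this for $s=1$ gives a bound at integer times. The same inequality then covers the other times.
\end{proof}

We can now construct $\nu_\Xi$. Fix a symmetric $\mu_*\in\mathcal S$, and let $K=\sup_uM_{5/2}(S_u\mu_*)$, which is finite. Let $\nu_\Xi$ be a limit point of $S_u\mu_*$ when $u\to\infty$. It is symmetric, and has variance $1$ by uniform integrability. Apply Proposition \ref{contraction} and \eqref{finite} to $\mu\in\mathcal S$ and $S_{u-s}\mu_*$, and let $u\to\infty$ along the chosen sequence. We get
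$$D_{5/2}(S_s\mu,\nu_\Xi)\le e^{-s\gamma(5/2)}\big(M_{5/2}(\mu)+K\big).$$
The probability measures with second moment at most $1$ form a weakly compact set, on which the maps $\mu\mapsto U_\mu(z)$ are continuous and separate points. For standardized measures, convergence in $D_{5/2}$ therefore implies weak convergence, and then convergence in $W_2$. Hence, for every $M\ge1$,
\begin{equation}\label{attractor}
\sup\big\{W_2(S_s\mu,\nu_\Xi):\ \mu\in\mathcal S,\ M_{5/2}(\mu)\le M\big\}\longrightarrow0,\qquad s\to\infty.
\end{equation}
This proves (a). It also shows that $\nu_\Xi$ depends only on $\Xi$, since $S_s$ does.

\subsection{Return to the polynomials}

We now index the chain by the degree $N$, which decreases from $n$. Let $V_N$ be the variance of $\mu_{n,n-N}$, and let $B_N$ be its centered absolute moment of order $5/2$. We write $\overline V_N=\E V_N$.

\begin{lemma}\label{tight}
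Under the assumptions of Theorem \ref{th2}(b), there are constants $N_0$ and $C$ such that, for $N_0\le N\le n$,
$$\E B_N\le C\,\overline V_N^{\,5/4},\qquad\E\big|V_N/\overline V_N-1\big|^{5/4}\le CN^{-1/4}.$$
Moreover, $\overline V_d=(d/n)^{2c+o(1)}V_n$.
\end{lemma}

\begin{proof}
In this proof, the constants $C_i$, and the terms $o(1)$ for $N\to\infty$, depend only on the laws of the weights. We condition on the roots $\lambda$ in degree $N$, and denote the conditional expectation by $\E_N$. After a translation, $\sum_j\lambda_j=0$. By \eqref{powersums}, the new roots have mean $\Delta=-\eta(x)/(N-1)$, and
$$(N-1)(V_{N-1}-V_N)=V_N-2\eta(x^2)+\frac{N-2}{N-1}\,\eta(x)^2.$$
Let $s_N=\E\sum_j\rho_j^2$, which tends to $1-2c$. By exchangeability,
$$\E_N\eta(x^2)=V_N,\qquad\E_N[\eta(x)^2]=\Big(s_N-\frac{1-s_N}{N-1}\Big)V_N,\qquad\E_N[\eta(x^2)^{5/4}]\le B_N.$$
Hence there are deterministic numbers $a_N=1-(2c+o(1))/N$ such that
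\begin{equation}\label{V}
\E_NV_{N-1}=a_NV_N,\qquad\E_N|V_{N-1}-a_NV_N|^{5/4}\le C_1N^{-5/4}B_N.
\end{equation}
This gives the asymptotics of $\overline V_d$. It also shows that $V_N/\overline V_N$ is a martingale when $N$ decreases from $n$ to a large enough constant $N_0$.

Next, we apply Proposition \ref{povzner} with $q=5/2$. Using \eqref{phiN}, the bound $\E\rho_i\rho_j\le1/(N(N-1))$ for $i\ne j$, and Jensen's inequality, we get
\begin{equation}\label{B}
\E_N\frac1{N-1}\sum_i|\lambda'_i|^{5/2}\le\Big(1-\frac{\phi(5/2)+o(1)}N\Big)B_N+\frac{C_2}N\,V_N^{1/8}B_N^{9/10}.
\end{equation}
To recenter, we use $|x-\Delta|^{5/2}\le|x|^{5/2}+C_3(|\Delta||x|^{3/2}+|\Delta|^{5/2})$, together with
$$\sum_i|\lambda'_i|^{3/2}\le NV_N^{3/4},\qquad\E_N|\Delta|\le\frac{V_N^{1/2}}{N-1},\qquad\E_N|\Delta|^{5/2}\le\frac{B_N}{(N-1)^{5/2}}.$$
Since $V_N^{5/4}\le V_N^{1/8}B_N^{9/10}$, a bound of the form \eqref{B} also holds for $\E_NB_{N-1}$.

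Let $u_N=\E B_N/\overline V_N^{\,5/4}$ and $w_N=\E[(V_N/\overline V_N)^{5/4}]$. Let $u^*$ and $w^*$ be their maxima over $N_0\le N\le n$, which are finite. We have $a_N^{-5/4}=1+(5c/2+o(1))/N$. If $N_0$ is large, Young's inequality gives, for $N>N_0$,
$$u_{N-1}\le\Big(1-\frac{\gamma(5/2)}{2N}\Big)u_N+\frac{C_4}N\,w_N.$$
By induction, $u^*\le\max(u_n,C_5w^*)$.

The von Bahr--Esseen inequality \cite{BE} states that $\E|\sum\xi_l|^r\le2\sum\E|\xi_l|^r$ for martingale differences $\xi_l$ and $1\le r\le2$. With \eqref{V}, it gives
$$\E\big|V_N/\overline V_N-1\big|^{5/4}\le C_6N^{-1/4}u^*.$$
Hence $w^*\le2+2C_6N_0^{-1/4}u^*$. We choose $N_0$ such that $2C_5C_6N_0^{-1/4}\le1/2$. Then $u^*\le\max(u_n,4C_5)$, and $u_n=M_{5/2}(\widehat\mu_{n,0})$ is bounded by assumption.
\end{proof}

The lemma gives the statement on the variance in (b). To prove the convergence of $\widehat\mu_{n,n-d}$, fix $\varepsilon>0$. By the lemma, there is $M\ge1$ such that the event
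$$\mathcal E_N=\{V_N>0,\ B_N\le MV_N^{5/4}\}$$
has probability at least $1-\varepsilon$, for all large $N$ and all $n\ge N$. Choose $T>0$ such that the supremum in \eqref{attractor}, at time $T$ and with $32M$ in place of $M$, is at most $\varepsilon$. Let $N=\lceil de^T\rceil$, which is less than $n$ for large $n$.

We condition on the roots in degree $N$, on the event $\mathcal E_N$. After an affine change of variable, their empirical measure $\zeta$ is standardized. Move each root to the nearest point of $[-L,L]$, and call the new measure $\zeta^L$. Then $W_2(\zeta,\zeta^L)^2\le ML^{-1/2}$. If $L$ is large in terms of $M$, the measure $\zeta^L$ has mean in $[-1,1]$ and standard deviation at least $1/2$. Its standardization then has a moment of order $5/2$ at most $32M$. Consequently, $F_T\zeta^L$ has standard deviation at least $e^{-cT}/2$, and its standardization is within $\varepsilon$ of $\nu_\Xi$.

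Run the chains started from $\zeta$ and $\zeta^L$ down to degree $d$, with the same weights. Let $\zeta_d$ and $\zeta_d^L$ be the resulting empirical measures. Since $\E(1-\rho_j)=(l-1)/l$ in degree $l$, the second bound in \eqref{convex} gives
$$\E_N\,W_2(\zeta_d,\zeta_d^L)^2\le ML^{-1/2}.$$
By Theorem \ref{th1}, $W_2(\zeta^L_d,F_T\zeta^L)\to0$ in probability. This holds uniformly over initial roots in $[-L,L]$, because any sequence of initial measures has a convergent subsequence and $F_T$ is continuous. Finally, for any two measures of positive variance,
$$W_2(\widehat\mu,\widehat\eta)\le2\,W_2(\mu,\eta)/\sqrt{\Var\mu}.$$
Taking $L$ large in terms of $M$, $T$ and $\varepsilon$, we conclude that, for large $n$, with probability at least $1-2\varepsilon$, the measure $\widehat\mu_{n,n-d}$ is well defined and within $2\varepsilon$ of $\nu_\Xi$. \qed

\section{Proof of Theorem \ref{th3}}\label{proof3}

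We write $\nu=\nu_\Xi$, and we keep the symmetric measure $\mu_*\in\mathcal S$. The existence and uniqueness of $\kappa$, and the bound $\kappa\ge3$, were proven after \eqref{gamma3}. By \eqref{bounded} and uniform integrability,
\begin{equation}\label{convmoments}
M_q(S_u\mu_*)\longrightarrow M_q(\nu)\quad\text{when }u\to\infty,\qquad0<\re q<\kappa,
\end{equation}
and these limits are finite. In particular, $\nu$ has all its moments if $b\ge c$.

\subsection{The power-law tail}

Assume that $b<c$, and fix $s\in(0,1]$. The functions $q\mapsto R_s(q,S_u\mu_*)$ are holomorphic in the strip $9/4<\re q<\kappa+1/4$. By Corollary \ref{remainder}, they are locally bounded there, uniformly in $u$. By \eqref{convmoments} and Vitali's theorem, they converge in the whole strip to a holomorphic function $R_s$. This function is nonnegative for real $q$, and
\begin{equation}\label{continuation}
M_q(\nu)=\frac{R_s(q)}{1-e^{-s\gamma(q)}},\qquad9/4<\re q<\kappa.
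\end{equation}
Thus $M_q(\nu)$ has a meromorphic continuation to the strip. Since $s$ is arbitrary, all its poles are zeros of $\gamma$.

On the line $\re q=\kappa$, we have
$$\re\gamma(\kappa+\mathrm i\xi)=\E\sum_{j\ge1}\Big((1-p_j)^\kappa-\re\,(1-p_j)^{\kappa+\mathrm i\xi}\Big).$$
If this vanishes, then almost surely $(1-p_j)^{\kappa+\mathrm i\xi}=(1-p_j)^\kappa$ for all $j\geq 1$, and so $\gamma(\kappa+\mathrm i\xi)=\mathrm i\xi(b-c)$. Hence $\kappa$ is the only zero of $\gamma$ on this line. It is a simple zero.

We claim that $\kappa$ is a pole. By Landau's theorem, the Laplace transform of a positive measure is singular at its abscissa of convergence \cite[Chapter II]{Wi}. If $\kappa$ were not a pole, the integral $M_q(\nu)$ would converge for some $q\in(\kappa,\kappa+1/4)$, and it would be given by \eqref{continuation}. Since $\gamma(q)<0$ and $R_s(q)\ge0$, we would have $M_q(\nu)\le0$, which is impossible.

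Let $\bar\nu(u)=\nu(|x|>e^u)$. For $0<\re q<\kappa$,
$$\int_0^\infty e^{qu}\,\bar\nu(u)\,du=\frac1q\int_{|x|>1}(|x|^q-1)\,d\nu(x).$$
We have shown that this function equals $C/(\kappa-q)$, for some $C>0$, plus a function which is holomorphic in a neighborhood of the line $\re q=\kappa$.

We now use the Wiener--Ikehara theorem \cite[Chapter V]{Wi}. It states that if $I$ is nondecreasing, and if $\int_0^\infty e^{-wu}dI(u)-C/(w-1)$ converges for $\re w>1$ and extends continuously to $\re w\ge1$, then $I(u)\sim Ce^u$. It applies to $I(u)=\int_0^ue^{(\kappa+1)v}\bar\nu(v)\,dv$, with $q=\kappa+1-w$. Since $\bar\nu$ is nonincreasing, for $0<h<u$,
$$\frac{I(u+h)-I(u)}{h\,e^{(\kappa+1)(u+h)}}\le\bar\nu(u)\le\frac{I(u)-I(u-h)}{h\,e^{(\kappa+1)(u-h)}}.$$
Letting $u\to\infty$ and then $h\to0$, we get $e^{\kappa u}\bar\nu(u)\to C$. This proves (a).

\subsection{Compact support}

\begin{lemma}\label{support}
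If $\mu\in\mathcal S$ is supported in $[-R,R]$, then $F_s\mu$ is supported in $[-R_s,R_s]$, where $R_s=R+1-bR(1-e^{-s})$.
\end{lemma}

\begin{proof}
Let $\mu_s=F_s\mu$, and fix $y>0$. For $z=x+\mathrm iy$, define
$$w(s,x)=\frac{\im U_{\mu_s}(z)}y=\frac1y\int\arg(z-u)\,d\mu_s(u)\ \ge\ \int\frac{d\mu_s(u)}{|z-u|}.$$
This function is positive and $C^1$, and $y\,\partial_xw=\im G_{\mu_s}(z)<0$. Let $Z=G_{\mu_s^p}(z)$. Since $\arg Z\in(-\pi,0)$,
$$\arg Z\le\frac{\im Z}{|Z|}\le\frac{p_0\,y\,\partial_xw}{|Z|}.$$
Given $p$, the expectation of $|Z|$ is at most $w$, so that of $1/|Z|$ is at least $1/w$. Taking imaginary parts in \eqref{flow}, we obtain
$$\partial_sw\le w+b\,\frac{\partial_xw}{w}.$$
Since $\mu$ has mean $0$ and variance $1$,
$$w(0,R+1)\le G_\mu(R+1)=\frac1{R+1}+\int\frac{u^2\,d\mu(u)}{(R+1)^2(R+1-u)}\le\frac1R.$$

Let $x(s)$ solve $x'=-b/w(s,x)$, with $x(0)=R+1$. The solution exists for all times, since $w$ is bounded below by a positive constant for $x\le R+1$. Along this curve, $dw/ds\le w$. Hence $w(s,x(s))\le e^s/R$, and then $x(s)\le R_s$. Since $w$ decreases in $x$, we get $w(s,R_s)\le e^s/R$. On the other hand, $y\,w(s,R_s)\ge\frac\pi2\,\mu_s([R_s,\infty))$. Letting $y\to0$ shows that this mass is zero. The other side follows by reflection.
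\end{proof}

By the lemma, $S_s\mu$ is supported in a centered interval of radius $e^{cs}\big(1-b(1-e^{-s})\big)R+e^{cs}$. If $b>c$, the coefficient of $R$ is less than $1$ for some small $s>0$. The supports of the measures $S_{ks}\mu_*$, $k\ge0$, then stay in a fixed interval, which also contains the support of $\nu$. This completes the proof of (b).

\subsection{The two explicit laws}

If $p_1\in\{0,1\}$ almost surely, then \eqref{flow} reads $\partial_sU=2c\,(U+\log G)$. The standard semicircle law satisfies $U+\log G=G^2/2=(zG-1)/2$, so its dilation by $e^{-cs}$ solves this equation. It is therefore fixed by $S_s$, and equal to $\nu$.

Conversely, suppose that $\nu$ is the semicircle law. By (a), $\kappa=\infty$. Writing $\eta_k=\eta(x^k)$, we have
$$t_4(\eta)=4\eta_4-4\eta_1\eta_3-2\eta_2^2+4\eta_1^2\eta_2-\eta_1^4.$$
Let $\Sigma_k=\sum_{i\ge1}p_i^k$. For symmetric $\mu\in\mathcal S$, formula \eqref{paintbox} gives
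$$T_4(\Xi,\mu)=(\phi(4)+1)M_4(\mu)-\E\big[2-6\Sigma_2+4\Sigma_3+3\Sigma_2^2-3\Sigma_4\big].$$
We also have $\gamma(4)=\E[1-4\Sigma_2+4\Sigma_3-\Sigma_4]$. Hence $e(s)=M_4(S_s\mu_*)-2$ satisfies
$$e'(s)=-\gamma(4)\,e(s)+\E\Big[2\sum_{i\ge1}p_i^2(1-p_i)^2+3(\Sigma_2^2-\Sigma_4)\Big].$$
By \eqref{convmoments}, $e(s)\to0$, so the last expectation vanishes. Both of its terms are nonnegative, which forces $p_1\in\{0,1\}$ almost surely.

By \eqref{gamma3}, $\kappa=3$ if and only if the partition into three singletons has probability zero. This means that $p_1+p_2=1$ almost surely. In this case,
$$G_{\mu^p}(z)=\frac{z-p_2X_1-p_1X_2}{(z-X_1)(z-X_2)},$$
and \eqref{flow} becomes the inelastic Maxwell equation $\partial_s\mu_s=\operatorname{Law}(p_2X_1+p_1X_2)-\mu_s$, where $X_1$ and $X_2$ have law $\mu_s$. We recall the known argument which identifies its limit \cite{BMP,PT}. The characteristic function $f_s$ of $F_s\mu_*$ solves
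$$\partial_sf_s(\xi)=\E[f_s(p_1\xi)f_s(p_2\xi)]-f_s(\xi).$$
The density $2/(\pi(1+x^2)^2)$ has characteristic function $\psi(\xi)=(1+|\xi|)e^{-|\xi|}$. Since $c=\E[p_1p_2]$, the function $\psi(e^{-cs}\xi)$ solves the same equation, and the two solutions correspond to measures with the same mean and variance. Here $\phi(q)=1-\E[p_1^q+p_2^q]$, so Gronwall's lemma gives
$$\sup_{\xi\ne0}|\xi|^{-5/2}\,|f_s(\xi)-\psi(e^{-cs}\xi)|=\mathcal O_{\mu_*}\big(e^{-s\phi(5/2)}\big).$$
Since $\gamma(5/2)>0$, we conclude that $f_s(e^{cs}\xi)\to\psi(\xi)$. This proves (c). \qed

\end{document}
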